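# Overcomplete Independent Component Analysis in the Worst Case: A Barrier at $p\log p$ Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

The OverICA algorithm reduces independent component analysis with $k$ sources in dimension $p$ to finding a rank-one matrix in a subspace spanned by $k$ such matrices. Its semi-definite program (SDP) is proved to find one for random mixing matrices when $k<(2-\varepsilon)p\log p$. We ask how far any algorithm can go when the mixing matrix is arbitrary. Under the randomized Exponential Time Hypothesis, we prove that finding even one component takes time $2^{\Omega(k/p)}$. This holds even when the subspace determines the components stably and the covariance of the data is known. Thus no polynomial-time worst-case guarantee extends to $k=\omega(p\log p)$. Conversely, we give an algorithm without genericity assumptions that runs in polynomial time for $k=O(p\log p/\log\log p)$. We also show that listing approximations to all the components takes time $2^{\Theta(\sqrt k)}$, already when $k\le 2p$, where a single component is easy to find.

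## 1 Introduction

In *independent component analysis (ICA)* one observes

$$x=D\alpha,$$

where the $k$ coordinates of $\alpha$ are independent and the *mixing matrix* $D\in\mathbb R^{p\times k}$ is unknown. Its columns $d_i$ are the *mixing components*, and the matrices $d_id_i^\top$ are the *atoms*. The model is *overcomplete* if $k>p$.

Podosinnikova et al. (2019) estimate $D$ in two steps. Step I uses the data to estimate

$$W:=\mathrm{Span}\{d_1d_1^\top,\dots,d_kd_k^\top\}.$$

Step II extracts an atom from $W$ by solving

$$\text{maximize }\langle G,B\rangle\quad\text{subject to } B\in W,\ \mathrm{Tr}(B)=1,\ B\succeq0, \tag{1}$$

and then looks for the remaining atoms by heuristic *deflation*. The method is formulated for any $D$ with linearly independent atoms. Its guarantee, for $k<(2-\varepsilon)p\log p$, assumes uniformly random components. We study the problem that lies between the formulation and the guarantee: *for which $k$ can Step II be carried out efficiently for every mixing matrix that $W$ stably determines?*

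Earlier work falls into three groups.

(a) For *random or generic* components, FOOBI and its extensions handle $k$ of order $p^2$ (De Lathauwer et al., 2007; Ma et al., 2016; Johnston et al., 2023). Ellipsoid fitting, which is related to the dual of (1), is now known to have threshold $p^2/4$ for Gaussian points (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026).

(b) Among *worst-case algorithms*, Sivan (2026) decomposes tensors in polynomial time under Kruskal's condition, which here forces $k\le 2p-2$ and further restricts $D$. For any subspace containing a rank-one matrix, Barak et al. (2017) find an $\varepsilon$-approximate one in time $\exp(\tilde O(\sqrt p)/\varepsilon^2)$.

(c) Among *hardness results*, tensor rank is NP-hard (Håstad, 1990), and the best separable state problem has a conditional quasi-polynomial lower bound at constant accuracy (Harrow and Montanaro, 2013). Gurvits conjectured that finding an entire rank-one basis of a subspace is NP-hard (see Nakatsukasa et al., 2017). We recall a related NP-hardness statement being attributed to Belovs and Ivanyos, and claim no priority for hardness of the entire basis.

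A lower bound for Step II requires more. The subspace must be spanned by rank-one matrices, it must contain no other rank-one matrices, and *every one of them* must be hard to find.

Our main contribution is a construction with these three properties, which gives the lower bound $2^{\Omega(k/p)}$. The second is Algorithm 1, which nearly attains this bound. Section 2 states the results, Section 3 compares them, and the appendices contain the proofs.

> **Algorithm 1** (one component from whitened data)
>
> **Input:** an orthonormal basis $H_1,\dots,H_k$ of an estimate of $W$, and a tolerance $\delta$.
>
> 1. Let $\Pi$ project onto the eigenvectors of $\sum_jH_j^2$ with eigenvalue at most $2000k/p$.
> 2. Repeat $2^{O(k/p)}\mathrm{poly}(p)$ times:
>    - Draw independent $g_j\sim\mathcal N(0,1)$. Let $v$ be a top eigenvector of $\Pi(\sum_jg_jH_j)\Pi$ on the range of $\Pi$.
>    - Refine $v$ by solving a polynomial system in $O(k/p)$ unknowns (Appendix B.3).
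>
> **Output:** the result of the first successful refinement.

## 2 The Worst-Case Cost of an Atom

### 2.1 Overview

Let $\mathcal S_p$ be the space of symmetric matrices with the Frobenius inner product. For an orthonormal basis $H_1,\dots,H_k$ of $W$, put

$$M:=\sum_{j=1}^kH_j^2.$$

This matrix does not depend on the basis, and $\mathrm{Tr}(M)=k$. We call $d^\top Md$ the **load** of a unit vector $d$. We call $W$ **balanced** if $\|M\|\le2k/p$.

Loads explain the role of $k/p$. If the data are whitened and the sources have variances $\sigma_i^2$, then $\sum_i\sigma_i^2d_id_i^\top=I$. Hence

$$\sum_i\sigma_i^2=p,\qquad\sum_i\sigma_i^2\,d_i^\top Md_i=k, \tag{2}$$

so the weighted average load is exactly $k/p$. We show that a component can be located in time exponential in its load, and that this cost is sometimes necessary for all components at once.

### 2.2 Assumptions

Throughout, $2\le p\le k$ and $D$ has rank $p$. We keep the two assumptions of Podosinnikova et al. (2019).

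**Assumption 2.1.** *The components have unit norm and the atoms are linearly independent.*

This still allows $W$ to contain spurious rank-one matrices (see Wang and Seigal, 2024), in which case recovery may be impossible at any cost. The next assumption removes that obstruction. For a unit vector $v$, write $\mathrm{err}(v):=\min_{i,\pm}\|v\pm d_i\|$.

**Assumption 2.2** (margin $\gamma$). *Every unit vector $v$ satisfies $\mathrm{dist}(vv^\top,W)\ge\gamma\,\mathrm{err}(v)$.*

The *randomized Exponential Time Hypothesis (rETH)* states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{c_0n})$.

Our lower bounds count bit operations, with $W$ given by a rational basis. Our upper bounds count real arithmetic operations, with Gaussian sampling and polynomial-cost eigendecomposition as primitives.

### 2.3 The Lower Bound

**Theorem 2.1.** *Assume rETH. There are constants $c,\eta,C>0$ such that the following holds for every function $r$ with $r(p)/\log p\to\infty$. Consider the balanced instances with $k\le p\,r(p)$ that satisfy Assumptions 2.1 and 2.2 with $\gamma=(k/p)^{-C}$. No randomized algorithm running in time $2^{ck/p}\mathrm{poly}(p)$ performs either of these tasks with probability $2/3$ on all of them:*

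*(a) Given $W$, output a list containing a unit vector $v$ with $\mathrm{err}(v)\le\eta$.*

*(b) Given $W$ and $\mathrm{cov}(x)$, whose condition number is at most $(k/p)^C$, output a unit vector $v$ with $\mathrm{err}(v)\le(k/p)^{-C}$.*

The same construction shows, assuming only $\mathrm{NP}\ne\mathrm{RP}$, that task (b) has no polynomial-time algorithm for $k\le p^{1+\varepsilon}$, for any fixed $\varepsilon>0$.

**Intuition.** Specifying $W$ amounts to listing all the quadratic equations that the components satisfy. A reduction must list these equations without knowing any solution.

We start with a point set in which one point $w$ encodes a hidden clique and the others are known. We then take triples of points that contain $w$ at least once. A quadratic monomial involves at most two entries of a triple, so it cannot detect that the third entry is $w$. We choose just enough triples to keep the atoms independent, and exclude all other triples with one equation that does not depend on the clique.

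### 2.4 The Algorithm

Write $P_V$ for the orthogonal projector onto a subspace $V$.

**Theorem 2.2.** *Let Assumption 2.1 hold, let $\mathrm{cov}(x)=I$, and let $0<\delta\le10^{-3}$. Given a $k$-dimensional subspace $\widehat W\subseteq\mathcal S_p$ with $\|P_{\widehat W}-P_W\|\le\delta$, Algorithm 1 uses*

$$\mathrm{poly}(p)\,\big(\log(1/\delta)\big)^{O(k/p)}$$

*operations. With probability at least $0.99$ it returns a unit vector $v$ with $\mathrm{dist}(vv^\top,W)\le101\delta$. Under Assumption 2.2, this gives $\mathrm{err}(v)\le101\delta/\gamma$.*

If $\mathrm{cov}(x)$ has condition number $\kappa$, we whiten, run the algorithm and map the output back. This multiplies the bound on $\mathrm{dist}(vv^\top,W)$ by at most $\kappa$. So when $\kappa$, $1/\gamma$ and the inverse accuracy are polynomial in $p$, one component is found in polynomial time for $k=O(p\log p/\log\log p)$.

The factor $\log\log p$ comes from the refinement step. For lists it disappears.

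**Theorem 2.3.** *Let Assumption 2.1 hold and fix $\eta\in(0,1)$.*

*(a) Given $W$ and $\rho\ge1$, one can compute a list in time $2^{O(\rho)}\mathrm{poly}(p)$ that, with probability at least $0.99$, approximates within $\eta$ every component of load at most $\rho$.*

*(b) Suppose $W$ is balanced and $G$ has independent $\mathcal N(0,1)$ entries. For each $i$, with probability at least $2^{-O(k/p)}/\mathrm{poly}(p)$, every maximizer of (1) is within $\eta$ of $d_id_i^\top$.*

On balanced subspaces, task (a) of Theorem 2.1 therefore has complexity $2^{\Theta(k/p)}$, up to polynomial factors. Restarting the original SDP attains this rate.

### 2.5 Deflation

Finding the first component can be much easier than finding the rest.

**Theorem 2.4.** *Under Assumption 2.1 and for fixed $\eta\in(0,1)$, a list that approximates all components within $\eta$ can be computed from $W$ in time $2^{O(\sqrt k)}$, with probability at least $0.99$.*

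*Under rETH there are $c,\eta,C>0$ for which time $2^{c\sqrt k}$ does not suffice, even when $k\le2p$ and $\gamma=k^{-C}$. With accuracy $k^{-C}$ in place of $\eta$, this lower bound also holds when $\mathrm{cov}(x)$ is given and has condition number at most $k^C$.*

In the last setting Theorem 2.2 finds one component in polynomial time. Under rETH, no efficient deflation procedure can therefore always complete the recovery.

## 3 Computational Complexities

Table 1 omits factors polynomial in $p$. In its first row the inverse margin, the condition number and the inverse accuracy are polynomial in $p$. In the other rows the accuracy is a small constant.

**Table 1.** Worst-case complexity of Step II.

| Task | Input | Lower bound (rETH) | Upper bound |
|---|---|---|---|
| One component | $W$ and $\mathrm{cov}(x)$ | $2^{\Omega(k/p)}$ | $(\log p)^{O(k/p)}$ |
| List containing one component | balanced $W$ | $2^{\Omega(k/p)}$ | $2^{O(k/p)}$ |
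| List containing all components | $W$ | $2^{\Omega(\sqrt k)}$ | $2^{O(\sqrt k)}$ |

The lower bounds cover every method with these inputs, including adaptive choices of $G$ and stronger relaxations. They do not cover methods that use further statistics of the data, such as Fourier PCA (Goyal et al., 2014). They also do not address the conjectured $p^2/4$ threshold of (1) for random components.

## 4 Conclusion

Under rETH, the largest number of sources for which an atom can always be extracted in polynomial time lies between the orders $p\log p/\log\log p$ and $p\log p$. For list recovery from balanced subspaces, the order is exactly $p\log p$. Whether the factor $\log\log p$ can be removed when a single vector must be returned remains open.

## A Appendix: The Lower Bound

### A.1 The Source Problem

In *Unique Clique* we are given a graph on $[N]$ with edge set $\mathcal E$, and an integer $\omega\ge3$. The graph is promised to have exactly one clique of size $\omega$, and the task is to find it.

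**Lemma A.1.** *Under rETH there is $c_1>0$ such that Unique Clique has no randomized algorithm running in time $O(2^{c_1N})$. Unless $\mathrm{NP}=\mathrm{RP}$, it has no randomized polynomial-time algorithm.*

*Proof.* Given a 3-CNF with $m\ge3$ clauses, form the usual consistency graph. It has one vertex for each clause and each satisfying assignment of that clause's variables. Consistent vertices of different clauses are adjacent. Then $N\le7m$, and the $m$-cliques correspond bijectively to satisfying assignments of the variables that occur. The second claim follows because satisfiability with at most one solution is NP-hard under randomized reductions (Valiant and Vazirani, 1986).

For the first claim we use two results.

- If 3-CNFs with at most one solution can be decided in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then rETH fails (Calabro et al., 2008).
- In time $2^{\varepsilon n}\mathrm{poly}(n)$, a 3-CNF can be written as a disjunction of at most $2^{\varepsilon n}$ 3-CNFs on the same variables, each with at most $C_\varepsilon n$ clauses (Impagliazzo et al., 2001).

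If the original formula has at most one solution, so does each disjunct. Suppose Unique Clique had an algorithm for every $c_1>0$. Run the one for $c_1=\varepsilon/(7C_\varepsilon)$ on each disjunct, with a time limit, and check its answer. This decides the formula in time $2^{2\varepsilon n}\mathrm{poly}(n)$ for every $\varepsilon$, contradicting rETH. ∎

Fix an instance with $N\ge4$, and an integer parameter $L\ge1$. Eventually $L$ will be $1$ or a fixed power of $N$. We write $f\lesssim g$ for $f\le N^{O(1)}g$.

### A.2 A Configuration with One Hidden Point

We use coordinates $(a,y,z)$ with $y=(y_0,y_1,\dots,y_N)$. Let $h$ be the indicator vector of the clique, with $h_0=0$. Define

$$t:=y_0+y_1+\dots+y_N,\qquad b:=z+y_1+\dots+y_N.$$

Consider the following points, all with $a=1$. Here $u$ ranges over $[N]$ and $uv$ over $\mathcal E$.

| Type | $y$ | $z$ | $(t,b)$ |
|---|---|---|---|
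| basic | $e_0$ | $0$ | $(1,0)$ |
| basic | $2e_0$ | $0$ | $(2,0)$ |
| basic | $e_u$ | $0$ | $(1,1)$ |
| vertex | $e_u$ | $-1$ | $(1,0)$ |
| edge | $e_u+e_v$ | $-2$ | $(2,0)$ |
| hidden | $h$ | $L$ | $(\omega,\omega+L)$ |

Define four linear forms:

$$\ell_1:=t-a,\qquad \ell_2:=(\omega+L)(t-2a)-(\omega-2)b,$$

$$\ell_3:=b,\qquad \ell_4:=(\omega-1)(b-a)-(\omega+L-1)(t-a).$$

For $a=1$ they define lines in the $(t,b)$-plane. Each of the first two lines meets each of the last two in exactly one point. These intersections are the four values of $(t,b)$ in the table, and exactly two of the forms vanish at each.

Let $\mathcal R$ consist of the quadratic forms

$$\ell_1\ell_2,\quad\ell_3\ell_4,\quad y_0z,\quad y_0y_u,\quad y_u(y_u-a),\quad y_uy_v,$$

where $u\in[N]$ and, in the last form, $u,v\in[N]$ are distinct and non-adjacent. These forms have integer coefficients and vanish at all the points above. They can be written down without knowing $h$.

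Put $s:=a+z/4$ and rescale each point so that $s=1$. We identify the hyperplane $\{s=1\}$ with $\mathbb R^{N+2}$ through $(y,z)$. Quadratic forms then correspond to polynomials of degree at most two, which we call *quadratics*.

Let $\mathcal P$ be the set of rescaled points, $\mathcal P_0$ the set of basic points, and

$$w:=(h,L)/(1+L/4)$$

the hidden point. We call the points other than $w$ *public*. Note that $|\mathcal P|=2N+|\mathcal E|+3$, and that all coordinates of these points are at most $4$ in absolute value.

**Lemma A.2.**

*(i) The indicator of each point of $\mathcal P$ is represented on $\mathcal P$ by a quadratic with coefficients $\lesssim1$, uniformly in $L$.*

*(ii) The quadratics vanishing on $\mathcal P$ are exactly the span of $\mathcal R$.*

*(iii) Suppose $L\lesssim1$ and $1\lesssim\|(s,y,z)\|\lesssim1$. Suppose every form in $\mathcal R$ has absolute value $\lesssim\delta$ at this vector, where $\delta$ is below a sufficiently small inverse polynomial in $N$. Then $|s|\gtrsim1$, and $(y,z)/s$ is within distance $\lesssim\delta$ of $\mathcal P$.*

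*Proof.* (i) The form $b(b-a)$ vanishes at all public points. At $w$ it equals

$$(\omega+L)(\omega+L-1)/(1+L/4)^2\ge1.$$

Dividing by this number gives the indicator $\chi$ of $w$. Its coefficients do not depend on $h$.

Among public points, each of

$$y_0(y_0-2a),\qquad y_0(y_0-a),\qquad by_u,\qquad y_uy_v\ \ (uv\in\mathcal E)$$

is nonzero at exactly one point, where its absolute value is at least $1$. Subtracting a multiple of $\chi$ and rescaling gives the indicators of the basic and edge points. Finally, $y_u^2$ equals $16/9$ at the vertex point $u$ and vanishes at the other vertex points. Subtracting multiples of the indicators already found gives the remaining ones. All multipliers are $\lesssim1$ because the coordinates are bounded.

(ii) The form $\ell_1\ell_2$ contains $a^2$ but not $z^2$, and $\ell_3\ell_4$ contains $z^2$ but not $a^2$. Use these two forms to eliminate $a^2$ and $z^2$, and then apply the other members of $\mathcal R$. Modulo $\mathcal R$, every quadratic form becomes a combination of

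$$ay_0,\dots,ay_N,\qquad az,\qquad y_0^2,\qquad zy_1,\dots,zy_N,\qquad y_uy_v\ \ (uv\in\mathcal E).$$

There are $|\mathcal P|$ such monomials. By (i), evaluation maps the quotient onto $\mathbb R^{\mathcal P}$, so it is also injective.

(iii) Put $\theta:=|a|+\sqrt\delta$. The forms $y_u(y_u-a)$ give $|y_u|\lesssim\theta$ for $u\in[N]$. Up to terms that contain $a$, such a $y_u$, or $y_0z$, the forms $\ell_1\ell_2$ and $\ell_3\ell_4$ equal $(\omega+L)y_0^2$ and $(\omega-1)z^2$. The squared norm of the vector is therefore $\lesssim\theta$. This forces $|a|\gtrsim1$, so we may rescale to $a=1$.

Now each $y_u$ with $u\in[N]$ is within $\lesssim\delta$ of $\{0,1\}$. One factor of $\ell_1\ell_2$ and one factor of $\ell_3\ell_4$ have size $\lesssim\sqrt\delta$. Hence $(t,b)$ is within $\lesssim\sqrt\delta$ of one of the four intersections. The other two factors are nonzero integers at that intersection, so they have size at least $1/2$ at our vector. The two small factors, and the distance to the intersection, are therefore $\lesssim\delta$.

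It follows that $y_0$ and $z$ are also within $\lesssim\delta$ of integers. At the nearby integer point, each form in $\mathcal R$ takes an integer value of size less than $1$, and so vanishes.

At this integer point, $(y_1,\dots,y_N)$ is the indicator of a clique $S$.

- If $S\neq\emptyset$, then $y_0=0$ and $t=|S|$. The values $(1,0)$, $(2,0)$, $(1,1)$ and $(\omega,\omega+L)$ of $(t,b)$ give a vertex point, an edge point, a basic point and the hidden point. The last case uses uniqueness of the $\omega$-clique.
- If $S=\emptyset$, then $y_0=t\ne0$. Hence $z=0$ and $b=0$, so $y_0\in\{1,2\}$.

In each case we obtain a point of the table. There $s\ge1/2$, so dividing by $s$ preserves the estimate. ∎

### A.3 Hiding the Clique in Every Component

Let $\mathcal X\subset\mathcal P^3$ consist of the triples that have either

- exactly one public entry, or
- exactly two public entries, both in $\mathcal P_0$.

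Every triple in $\mathcal X$ contains $w$. For $\xi\in\mathcal X$, put $x_\xi:=(1,\xi)\in\mathbb R^{p_0}$, where $p_0:=3N+7$. Our components are the unit vectors $x_\xi/\|x_\xi\|$. Let $k_0:=|\mathcal X|$, and let $W_0$ be the span of their atoms. Then $W_0^\perp$ is the space of quadratics vanishing on $\mathcal X$.

The affine function $\lambda:=a-z/L$ equals $0$ at $w$, equals $1$ on $\mathcal P_0$, and is at least $4/3$ at the other public points. With subscripts indicating the entry of the triple, define the quadratic

$$F:=\chi_1+\chi_2+\chi_3-2+\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3.$$

Its value on $\mathcal P^3$ depends on the public entries as follows.

| Public entries | none | one | two, $\pi$ and $\pi'$ | three |
|---|---|---|---|---|
| $F$ | $1$ | $0$ | $\lambda(\pi)\lambda(\pi')-1$ | at least $1$ |

Consequently

$$F=0\ \text{ on }\mathcal X,\qquad F\ge1/3\ \text{ on }\mathcal P^3\setminus\mathcal X. \tag{3}$$

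**Lemma A.3.**

*(i) The indicator of each $\xi\in\mathcal X$ is represented on $\mathcal X$ by a quadratic $Q_\xi$ with coefficients $\lesssim1$, uniformly in $L$. In particular, the atoms are linearly independent.*

*(ii) $W_0^\perp$ is spanned by $F$ and the three copies of $\mathcal R$. Hence a rational basis of $W_0$ can be computed in polynomial time from the graph, $\omega$ and $L$.*

*(iii) If $L\lesssim1$, then Assumption 2.2 holds with $\gamma\gtrsim1$.*

*Proof.* The set $\mathcal P_0$ is an affine basis of $\{z=0\}$, and the $z$-coordinate $z_w$ of $w$ is at least $4/5$. So $\mathcal P_0\cup\{w\}$ is an affine basis of $\mathbb R^{N+2}$. Its barycentric coordinates sum to one and satisfy

$$\beta_w=z/z_w,\qquad\beta_{e_u}=y_u-w_u\beta_w,\qquad\beta_{e_0}+2\beta_{2e_0}=y_0.$$

Their coefficients are therefore $\lesssim1$, uniformly in $L$.

(i) For $\pi,\pi'\in\mathcal P_0$, the indicator of $(\pi,\pi',w)$ is $\beta_\pi(\xi_1)\beta_{\pi'}(\xi_2)$. For $(\pi,w,w)$, apply the indicator of $\pi$ from Lemma A.2(i) to $\xi_1$. If $\pi\in\mathcal P_0$, subtract the indicators of all triples $(\pi,\pi',w)$ and $(\pi,w,\pi')$ with $\pi'\in\mathcal P_0$. The other positions are symmetric.

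(ii) The listed quadratics vanish on $\mathcal X$. Conversely, let $Q$ vanish on $\mathcal X$. After subtracting a multiple of $F$, we may assume that it also vanishes at $(w,w,w)$. Expand about this point:

$$Q(\xi)=\sum_iQ_i(\xi_i)+\sum_{i<j}Q_{ij}(\xi_i-w,\ \xi_j-w).$$

Here each $Q_i$ is a quadratic with $Q_i(w)=0$, and each $Q_{ij}$ is bilinear. The triples with one public entry show that $Q_i$ vanishes on $\mathcal P$, so it lies in the span of $\mathcal R$. The triples with two public entries then show that $Q_{ij}$ vanishes on all pairs from the basis $\mathcal P_0-w$. Hence $Q_{ij}=0$.

(iii) Let $v=(s,v_1,v_2,v_3)$ be a unit vector and put $\delta:=\mathrm{dist}(vv^\top,W_0)$. We may assume that $\delta$ is below a small inverse polynomial, since otherwise the claim is immediate. Each quadratic in (ii), homogenized with $s$, has size $\lesssim\delta$ at $v$.

Some $(s,v_i)$ has norm at least $1/2$, so Lemma A.2(iii) gives $|s|\gtrsim1$. That lemma now applies to all three entries. It places $v/s$ within $\lesssim\delta$ of $(1,\xi)$ for some $\xi\in\mathcal P^3$. Then $|F(\xi)|\lesssim\delta$, and (3) gives $\xi\in\mathcal X$. Thus $\mathrm{err}(v)\lesssim\delta$. ∎

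### A.4 Supplying the Covariance

**Lemma A.4.** *Let $L$ be a sufficiently large fixed power of $N$. From the graph and $\omega$ one can compute in polynomial time a rational matrix*

$$\Sigma_0=\sum_{\xi\in\mathcal X}c_\xi\,x_\xi x_\xi^\top\qquad\text{with all }c_\xi\in[1/2,3/2].$$

*Its condition number is $\lesssim1$.*

*Proof.* The known point $o:=(0,\dots,0,4)$ satisfies $\|w-o\|\le(4\sqrt N+16)/L$. Let $\tilde x_\xi$ be $x_\xi$ with every entry $w$ replaced by $o$. These vectors can be listed without knowing $h$. Set

$$\Sigma_0:=P_{W_0}\Big(\sum_\xi\tilde x_\xi\tilde x_\xi^\top\Big).$$

Since projection is a contraction, $\|\Sigma_0-\sum_\xi x_\xi x_\xi^\top\|_F\le N^{O(1)}/L$. Pairing this difference with $Q_\xi$ gives $|c_\xi-1|\le N^{O(1)}/L$. The exponents do not depend on $L$, so a large power of $N$ makes this at most $1/2$.

For the condition number, note first that $\mathrm{Tr}(\Sigma_0)\lesssim1$. Next, any affine function $f$ satisfies

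$$f(w,w,w)=f(\pi,w,w)+f(w,\pi,w)-f(\pi,\pi,w)\qquad(\pi\in\mathcal P_0).$$

The barycentric coordinates then recover $f$ from its values on $\mathcal X$, with multipliers $\lesssim1$. Hence $\|v\|\lesssim\max_\xi|\langle v,x_\xi\rangle|$ for all $v$, and so $\lambda_{\min}(\Sigma_0)\gtrsim1$. ∎

The matrix $\Sigma_0$ is the covariance of the ICA model with source variances $c_\xi\|x_\xi\|^2$.

### A.5 Proof of Theorem 2.1

**The instance.** Place $n$ copies of the construction on disjoint sets of coordinates. Then $p=np_0$, $k=nk_0$, and $W$ is block diagonal. Since $3(N+2)^2\le k_0\le p_0(p_0+1)/2$, we have

$$N+1\le k/p\le(3N+8)/2\le3N.$$

Extend an orthonormal basis of $W_0$ to one of $\mathcal S_{p_0}$, whose squares sum to $\frac{p_0+1}2I$. This shows that $\|M\|\le(3N+8)/2\le2k/p$, so $W$ is balanced.

To bound the margin, let $v$ be a unit vector with blocks $v_1,\dots,v_n$, the largest being $v_1$. The off-diagonal blocks of $vv^\top$ have total squared norm $1-\sum_j\|v_j\|^4\ge1-\|v_1\|^2$. So $\delta:=\mathrm{dist}(vv^\top,W)$ satisfies

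$$\delta^2\ge1-\|v_1\|^2+\mathrm{dist}(v_1v_1^\top,W_0)^2.$$

If $\delta\le1/2$, then $v$ is within $2\delta$ of $\bar v:=v_1/\|v_1\|$, and $\mathrm{dist}(\bar v\bar v^\top,W_0)\le2\delta$. Lemma A.3(iii) gives $\gamma\gtrsim1$, independently of $n$. Thus $\gamma\ge(k/p)^{-C}$ for a large constant $C$.

**Running time.** Put $c:=c_1/12$, and suppose an algorithm runs in time $2^{ck/p}\mathrm{poly}(p)$. Take $n:=\lceil2^{\varepsilon N}\rceil$. For a small enough constant $\varepsilon>0$, writing the instance and running the algorithm take time $O(2^{c_1N/2})$. Also $k/p=O(\varepsilon^{-1}\log p)$, so $k\le p\,r(p)$ for large $N$.

**Decoding.** Each component $d$ has a group of $N$ coordinates equal to $\mu(h_1,\dots,h_N)$, where

$$\mu=\frac1{(1+L/4)\|x_\xi\|}.$$

Suppose $\|v-d\|\le\eta$. Select the $\omega$ largest coordinates of $v$ in that group, and suppose this selection misses $j$ clique vertices. Pair them with the $j$ wrongly selected vertices. Each pair contributes at least $\mu^2/2$ to $\|v-d\|^2$, so

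$$j\le2\eta^2/\mu^2. \tag{4}$$

We try both signs of every output vector, and every group.

For (a), take $L=1$. Then $\|x_\xi\|^2\le2N+25\le9N$, so $\mu\ge1/(4\sqrt N)$. By (4), one of the selections is within Hamming distance $64\eta^2N$ of the clique. Fix $\eta$, depending only on $c_1$, so that a Hamming ball of this radius has at most $2^{c_1N/3}$ elements. Searching these balls finds the clique in total time $2^{5c_1N/6}\mathrm{poly}(N)$. This contradicts Lemma A.1.

For (b), take $L$ as in Lemma A.4 and supply the block-diagonal covariance with blocks $\Sigma_0$. Now $\mu\gtrsim1$. For large $C$ the condition number is at most $(k/p)^C$, and accuracy $(k/p)^{-C}$ forces $j=0$ in (4). This again contradicts Lemma A.1. ∎

For the statement under $\mathrm{NP}\ne\mathrm{RP}$, take instead $n=\lceil(3N)^{1/\varepsilon}\rceil$. Then $k\le p^{1+\varepsilon}$, and the reduction for (b) runs in polynomial time.

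### A.6 Proof of the Lower Bound in Theorem 2.4

Use one copy of the construction. Add $k_0$ new coordinates, and take their standard basis vectors as new components with unit source variances. Then

$$p=p_0+k_0,\qquad k=2k_0\le2p,\qquad\sqrt k\le3N+8\le5N.$$

The block-diagonal argument above bounds the margin. A list approximating all components approximates one that contains $w$. With $c=c_1/12$, the decoding for (a), or for (b) when the covariance is given, contradicts Lemma A.1. ∎

## B Appendix: The Upper Bounds

### B.1 A Norm Bound

We need a Gaussian matrix inequality in which $\log p$ is added to the variance and does not multiply it. Bounds of this kind are due to Bandeira et al. (2023) and were strengthened by Fock space methods in Bandeira et al. (2026). We include a short proof of the form we use, by that method, and claim no novelty for it.

**Lemma B.1.** *Let $A_j\in\mathcal S_p$ satisfy $\sum_jA_j^2\preceq\tau I$ and $\|\sum_jc_jA_j\|_F\le\|c\|_2$ for all $c$. Let $Y=\sum_jg_jA_j$ with independent standard Gaussians $g_j$. With probability at least $1/2$,*

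$$\|Y\|\le R_\tau:=6\sqrt{\tau+\lceil\log2p\rceil}.$$

*Proof.* We work with $\mathbb R^p$-valued polynomials in $g$, under the Gaussian $L^2$ norm. The adjoint of $\partial_j$ is $\partial_j^*=g_j-\partial_j$. Multiplication by $Y$ is $T+T^*$, where $T:=\sum_jA_j\partial_j^*$. The relation $\partial_i\partial_j^*=\partial_j^*\partial_i+\mathbf 1_{i=j}$ gives

$$\mathbb E\|Tf\|^2=\mathbb E\sum_j\|A_jf\|^2+\mathbb E\sum_{i,j}\langle A_i\partial_jf,\ A_j\partial_if\rangle.$$

The first term is at most $\tau\,\mathbb E\|f\|^2$. For the second, put $C_l:=\sum_j(\partial_jf_l)A_j$ for $l\in[p]$. The double sum equals

$$\sum_{l,m,n}(C_l)_{mn}(C_n)_{ml}\ \le\ \sum_l\|C_l\|_F^2\ \le\ \sum_j\|\partial_jf\|^2.$$

If $f$ has degree at most $q$, its Hermite expansion gives $\mathbb E\sum_j\|\partial_jf\|^2\le q\,\mathbb E\|f\|^2$. So $T$ has norm at most $\sqrt{\tau+q}$ on such polynomials. By duality the same holds for $T^*$, which lowers the degree.

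Applying $T+T^*$ a total of $q$ times to each standard basis vector gives $\mathbb E\,\mathrm{Tr}(Y^{2q})\le p\,4^q(\tau+q)^q$. Markov's inequality with $q=\lceil\log2p\rceil$ completes the proof. ∎

### B.2 Locating a Component

Taking the top eigenvector of a truncated Gaussian contraction follows Ma et al. (2016) and Schramm and Steurer (2017). In this section and the next, $V\subseteq\mathcal S_p$ is any subspace, $(H_j)$ is an orthonormal basis of it, and $M=\sum_jH_j^2$.

Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at most $\tau$. A *trial* returns a top unit eigenvector of $\Pi(\sum_jg_jH_j)\Pi$ on the range of $\Pi$.

**Lemma B.2.** *Let $d$ be a unit vector with $\beta:=\|\Pi d\|^2>0$. Let $0<\theta\le1$, and suppose $\delta:=\mathrm{dist}(dd^\top,V)\le\theta\beta/16$. A trial returns a vector within $\theta$ of $\pm\Pi d/\|\Pi d\|$ with probability at least*

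$$\exp\Big(-O\Big(\frac{\tau+\log p}{\theta^2\beta^2}\Big)\Big).$$

*Proof.* The law of a trial does not depend on the basis. So we may take $H_1$ to be the normalized projection of $dd^\top$ onto $V$. Then $\|H_1-dd^\top\|_F\le2\delta$.

The matrices $\Pi H_j\Pi$ with $j\ge2$ satisfy the hypotheses of Lemma B.1, since $\sum_j(\Pi H_j\Pi)^2\preceq\Pi M\Pi$. Consider the independent events

$$\Big\|\sum_{j\ge2}g_j\Pi H_j\Pi\Big\|\le R_\tau,\qquad g_1\ge\frac{8R_\tau}{\theta\beta}.$$

Their intersection has at least the stated probability. On it, the trial matrix equals $g_1(\beta uu^\top+E)$, where $u=\Pi d/\|\Pi d\|$ and $\|E\|\le\theta\beta/4$. The top eigenvalue of $\beta uu^\top+E$ is at least $3\beta/4$. By the eigenvector equation, the part of the output orthogonal to $u$ has norm at most $\theta/3$. ∎

Now let $d$ have load at most $\rho$, and take $\tau\ge16\rho/\eta^2$. Then $\|(I-\Pi)d\|^2\le\rho/\tau\le\eta^2/16$. So $\beta\ge15/16$, and $\Pi d/\|\Pi d\|$ is within $\eta/2$ of $d$. If $\mathrm{dist}(dd^\top,V)\le\eta/50$, Lemma B.2 with $\theta=\eta/2$ gives

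$$\Pr\big[\text{a trial returns a vector within }\eta\text{ of }\pm d\big]\ \ge\ e^{-O_\eta(\tau+\log p)}. \tag{5}$$

### B.3 Refinement

We use the following result of Renegar (1992). Consider a subset of the unit ball in $\mathbb R^n$ defined by a bounded number of polynomial inequalities of degree at most $\Delta$, where $\Delta\ge2$. With $\Delta^{O(n)}\log(2/\delta)$ arithmetic operations and comparisons, one can decide whether the set is empty and, if it is not, compute a point within $\delta$ of it.

We reduce to such a set by eliminating variables in the manner of Lyapunov and Schmidt. The load bounds the number of variables that remain.

**Lemma B.3.** *Let $v$ be a unit vector of load at most $\tau$, where $\tau\ge1$, and let $0<\delta\le10^{-3}$. There is a procedure using $\mathrm{poly}(p)(\log(1/\delta))^{O(\tau)}$ operations that either fails or returns a unit vector $v'$ with $\mathrm{dist}(v'v'^\top,V)\le100\delta$. It does not fail if some unit vector $d$ satisfies $\|v-d\|\le1/11$ and $\mathrm{dist}(dd^\top,V)\le\delta$.*

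*Proof.* Put $Q:=I-P_V$. The map $Jx:=(vx^\top+xv^\top)/\sqrt2$ is an isometry from $v^\perp$ into $\mathcal S_p$. With $\mathcal A:=\sqrt2\,QJ$, define

$$\mathrm{Res}(x):=Q\big((v+x)(v+x)^\top\big)=Q(vv^\top)+\mathcal Ax+Q(xx^\top).$$

This map is $3$-Lipschitz on the ball $\|x\|\le1/2$.

*Few directions are degenerate.* We have

$$\mathrm{Tr}(J^*P_VJ)\le2\sum_j\|H_jv\|^2\le2\tau.$$

Let $T$ be the span of the eigenvectors of $J^*P_VJ$ with eigenvalue above $1/2$, and let $S$ be its orthogonal complement in $v^\perp$. Then $\dim T\le4\tau$.

The operator $\mathcal A^*\mathcal A=2(I-J^*P_VJ)$ preserves $S$ and $T$, and it is at least $I$ on $S$. Hence $\Lambda:=(\mathcal A^*\mathcal A|_S)^{-1}P_S\mathcal A^*$ satisfies $\|\Lambda\|\le1$ and $\Lambda\mathcal A=P_S$. Define

$$b_0:=-\Lambda Q(vv^\top),\qquad\mathcal B(x,y):=\tfrac12\Lambda Q(xy^\top+yx^\top).$$

Then $\|\mathcal B(x,y)\|\le\|x\|\|y\|$. Applying $\Lambda$ to $\mathrm{Res}(x)$ gives the identity

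$$x+\mathcal B(x,x)=b_0+P_Tx+\Lambda\,\mathrm{Res}(x). \tag{6}$$

*Inverting the left side.* Put $\Psi_1(u):=u$ and $\Psi_j:=-\sum_{i=1}^{j-1}\mathcal B(\Psi_i,\Psi_{j-i})$. By the Catalan recursion, $\Psi_j$ is a sum of at most $4^{j-1}$ multilinear expressions of degree $j$ and norm at most $1$.

On the ball $\|u\|\le1/6$, the series $\Psi:=\sum_j\Psi_j$ therefore converges absolutely and solves $\Psi+\mathcal B(\Psi,\Psi)=u$. Its partial sums have norm at most $1/2$. Their Lipschitz constants are at most $\sum_jj(2/3)^{j-1}=9$.

Let $\Phi$ be the partial sum up to degree $m:=\lceil\log_2(1/\delta)\rceil$. On the ball $\|u\|\le1/8$ we have $\|\Phi(u)-\Psi(u)\|\le2^{-m}\le\delta$.

*The procedure.* Consider the set

$$\mathcal U:=\big\{u\in b_0+T:\ \|u\|^2\le1/64,\ \ \|\mathrm{Res}(\Phi(u))\|_F^2\le(59\delta)^2\big\}.$$

It is defined by two inequalities of degree at most $4m$ in at most $4\tau$ variables. The recursion for $\Psi_j$ computes their coefficients in $\mathrm{poly}(p)\,m^{O(\tau)}$ operations.

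If $\mathcal U$ is empty, the procedure fails. Otherwise it computes $u\in b_0+T$ within $\delta$ of $\mathcal U$ and returns the normalization of $v+\Phi(u)$. The Lipschitz bounds give $\|\mathrm{Res}(\Phi(u))\|_F\le59\delta+27\delta\le100\delta$. Normalizing does not increase the residual, because $\|v+\Phi(u)\|\ge1$.

*The set is nonempty when $d$ exists.* Put $x^*:=d/\langle d,v\rangle-v$. Then $\|x^*\|\le1/10$ and $\|\mathrm{Res}(x^*)\|_F\le2\delta$. Let $u^*:=x^*+\mathcal B(x^*,x^*)$, so that $\|u^*\|\le0.11$.

Both $x^*$ and $\Psi(u^*)$ solve $x+\mathcal B(x,x)=u^*$. Their distance is thus at most $\frac1{10}+\frac12$ times itself, so they are equal.

By (6), the point $u_0:=b_0+P_Tx^*$ is within $2\delta$ of $u^*$. Hence $\|u_0\|\le1/8$ and $\|\Phi(u_0)-x^*\|\le18\delta+\delta$. It follows that $\|\mathrm{Res}(\Phi(u_0))\|_F\le2\delta+57\delta$, so $u_0\in\mathcal U$. ∎

### B.4 Proofs of the Upper Bounds

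**Proof of Theorem 2.2.** Take $V=\widehat W$. Every atom is within $\delta$ of $V$. Identity (2) uses only whitening and $\mathrm{Tr}(M)=k$, so it also holds for loads computed from $V$. Some component $d$ therefore has load at most $k/p$.

Apply (5) with $\eta=1/11$ and $\tau=2000k/p$. With probability at least $0.99$, one of $2^{O(k/p)}\mathrm{poly}(p)$ trials returns a vector within $1/11$ of $\pm d$. Every trial returns a vector in the range of $\Pi$, whose load is at most $\tau$. Lemma B.3 bounds the cost of each refinement and shows that this one succeeds. Any successful refinement returns $v$ with $\mathrm{dist}(vv^\top,\widehat W)\le100\delta$, and hence $\mathrm{dist}(vv^\top,W)\le101\delta$. ∎

**Proof of Theorem 2.3.** For (a), take $V=W$ and $\tau=16\rho/\eta^2$. List both signs of the outputs of $2^{O(\rho)}\mathrm{poly}(p)$ trials. The claim follows from (5) and a union bound over the $k\le p^2$ components.

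For (b), choose the basis with $H_1=d_id_i^\top$. The variables $g_j:=\langle G,H_j\rangle$ are independent standard Gaussians. Put $Y:=\sum_{j\ge2}g_jH_j$. Every feasible $B$ satisfies

$$\langle G,B\rangle=g_1\,d_i^\top Bd_i+\langle Y,B\rangle\le g_1\,d_i^\top Bd_i+\|Y\|,$$

while the atom $d_id_i^\top$ has value $g_1$. If $g_1>0$, every maximizer therefore satisfies

$$\|B-d_id_i^\top\|_F^2\le2-2\,d_i^\top Bd_i\le2\|Y\|/g_1.$$

This is at most $\eta^2$ when $\|Y\|\le R_{2k/p}$ and $g_1\ge2R_{2k/p}/\eta^2$. By Lemma B.1 and independence, both hold with the stated probability. ∎

**Proof of the upper bound in Theorem 2.4.** Take $V=W$ and $\tau=\sqrt k$. Since $\mathrm{Tr}(M)=k$, the kernel of $\Pi$ has dimension at most $\sqrt k$. Run $2^{O(\sqrt k)}$ trials. For each output $v$, list an $(\eta/2)$-net of the unit sphere of $\mathbb Rv+\ker\Pi$. Each net has size $2^{O(\sqrt k)}$.

A component $d$ with $\|\Pi d\|\le\eta/4$ is within $\eta/4$ of every such subspace. For any other component, apply Lemma B.2 with $\theta=\eta/4$. Since $\log p=O(\sqrt k)$, a single trial gives a subspace within $\eta/4$ of $d$ with probability $2^{-O(\sqrt k)}$.

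By a union bound, with probability at least $0.99$ every component is within $\eta/4$ of one of the subspaces. It is then within $\eta/2$ of that subspace's unit sphere, and so within $\eta$ of the list. ∎
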